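\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\AI}{\mathrm{AI}}
\newcommand{\Hum}{\mathrm H}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\cdata}{c_{\mathrm{data}}}
\newcommand{\cAI}{c_{\AI}}
\newcommand{\cH}{c_{\Hum}}
\newcommand{\Nfix}{N_{\mathrm{fix}}}
\newcommand{\Nmain}{N_{\mathrm{main}}}
\newcommand{\Nbar}{\overline N}
\newcommand{\Lmin}{\underline L}
\newcommand{\ffb}{f_{\mathrm{fb}}}
\newcommand{\calR}{\mathcal R}
\newcommand{\calE}{\mathcal E}

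\title{First-Order Optimality in Human--AI Hypothesis Testing:\\
A Short Proof Without Balanced Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cheap but fallible AI judge and an exact but costly human reviewer can be combined to test a hypothesis about a population proportion. Ham, Zhao, Jasin, and Yang (2026) bounded the cost of every such test from below and proved that their policy, SCALE, attains the bound to first order as the error targets vanish. We give a much shorter, self-contained proof of this theorem, for the same policy and the same range of tuning parameters. Two arguments do most of the work. A tie-breaking test shows that reserving part of the error budget for a fallback needs few extra items, with no computation of error exponents. A single martingale event then controls the choice of sensing rule, the stopping time, and the cost. The proof also removes the assumption that the two logarithmic error targets have the same order.
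\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that wants to certify the quality of generated code, clinical notes, or model responses has two ways to label each item. A language model can judge the item cheaply but may be wrong. A human expert gives the true label at a higher price. When the conclusion must carry type-I and type-II error guarantees, the organization has to decide how many items to collect and which of them deserve human attention.

\citet{ham2026} formulate this problem for hidden binary labels with mean $p$ and the hypotheses
\[
 H_0:p=p_0,\qquad H_1:p=p_1,\qquad 0<p_0<p_1<1.
\]
A pool of items is bought in advance. Each item can then be scored by the AI, sent to a human, or scored first and escalated afterward. Their main theorem says that the Sequential Cost-Aware Likelihood-Guided Escalation (SCALE) policy costs $1+o(1)$ times a lower bound that holds for all valid policies.

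The fixed pool causes two difficulties. First, the pool can run out, so SCALE reserves part of its error budget for a fallback test. One must show that this hardly enlarges the pool. Second, SCALE does not know which hypothesis is true and may spend items on a sensing rule designed for the other one. One must show that this wastes little and rarely exhausts the pool. The original proof settles these points through ten auxiliary lemmas. We ask: \emph{How little is needed to prove that SCALE is first-order optimal?}

\medskip\noindent
\textbf{Contributions and main results.}
Our first contribution is a direct answer to the first difficulty. We start from a shortest full-label test and improve it by breaking near-ties with a few fresh labels. Clear outcomes seldom mislead, because binomial tails are log-concave, and near-ties are rare under both hypotheses. We never need more than the order of magnitude of the optimal sample size.

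Our second contribution is a pathwise answer to the second difficulty. Consider the event that the log-likelihood ratio never lags far behind its accumulated drift. On this event SCALE soon settles on the correct rule and stops within a deterministic number of items. Off this event we charge it for querying the whole pool. One expectation finishes the proof.

Together these give Theorem~\ref{thm:main}, which is Theorem~4 of \citet{ham2026} with their balanced-error condition (their Assumption~3) removed. The only outside result used, beyond elementary probability, is the Azuma--Hoeffding inequality. We also recover their convergence rates. In their generous-reserve case, we reduce the additive gap from polylogarithmic to bounded (Corollary~\ref{cor:rates}).

\medskip\noindent
\textbf{Relation to existing approaches.}
The model, the lower bound, and the policy are due to \citet{ham2026}. We reprove their lower bound and feasibility theorems so that nothing here rests on their lemmas. Our tie-breaking test is a form of double sampling \citep{dodge1929}, and our martingale event develops an idea of \citet{chernoff1959}. Section~\ref{sec:lit} says which steps are inherited.

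\medskip\noindent
\textbf{Organization of the paper.}
After the review in Section~\ref{sec:lit}, Section~\ref{sec:model} sets up the model and Section~\ref{sec:lb} states the lower bound. Section~\ref{sec:policy} describes SCALE, the main theorem, and the four lemmas behind it. Section~\ref{sec:conclusion} concludes. Complete proofs follow the references.

\section{Literature Review}\label{sec:lit}

Three lines of work bear on the proof.

\subsection{Human--AI Testing with a Fixed Pool}

To our knowledge, the only earlier proof of the theorem is that of \citet{ham2026}. It locates the optimal full-label sample size to within a logarithmic term, using a variational formula, Chernoff bounds, type-class estimates, and a connectedness and discretization argument. It bounds the time spent on wrong rules with a potential function, the fallback probability with Freedman's and Markov's inequalities, and the sensing cost with a Wald-type identity. Lemmas~\ref{lem:floor} and~\ref{lem:event} replace all of this in the proof of the main theorem.

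We keep the steps of theirs that were already short. The proofs of Theorems~\ref{thm:lb} and~\ref{thm:feasible} condense their arguments. Padding a plan with human queries in Lemma~\ref{lem:perturb} is their device. So are the rounding and the termwise drift comparisons in Lemma~\ref{lem:rules}, and the continuation of the policy past its stopping time. Corollary~\ref{cor:rates}(ii) also uses their reserve count and their Wald-type estimate.

\subsection{Active Hypothesis Testing}

Bounding errors and expected evidence by a change of measure goes back to \citet{wald1945}. \citet{chernoff1959} selects the experiment suited to the currently more likely hypothesis and studies the last time this guess is wrong. \citet{vershinin2025} use the same random time when actions have costs. \citet{li2026} analyze a policy that switches between two language models according to the sign of the evidence. In these models sampling can continue indefinitely. With a prepaid pool, we bound the last wrong guess and the stopping time on one event.

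\subsection{Fixed-Sample and Two-Phase Tests}

Drawing a second sample when the first is inconclusive is a classical way to lower the expected sample size \citep{dodge1929,lorden1983,lalitha2016,xing2022}. That literature also bounds cost by a planned stage plus the full sample times a failure probability, as we do. We use the second sample for a different purpose, namely to compare two optimal fixed sample sizes.

\citet{pensia2024} determine such sample sizes up to constant factors, and we share their weighting of the two errors by their targets. \citet{lungu2024} give sharp expansions at a fixed error exponent by tilting and the Berry--Esseen theorem. We need only a discrete form of the fact that an increasing hazard rate has an increasing average \citep{barlow1963,barlow1975}, and we prove it where it is used.

\section{Model Setup}\label{sec:model}

We adopt the model of \citet{ham2026} with lighter notation.

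\subsection{AI Outputs}

Item $i$ has a label $X_i\in\{0,1\}$ and an AI report $R_i$ in a finite set $\calR$.

\begin{assumption}[Report model]\label{ass:report}
Given $X_i=x$, the report has a known, strictly positive mass function $f_x$, which is the same under both hypotheses.
\end{assumption}

\begin{assumption}[Independence]\label{ass:iid}
Under $H_h$, the pairs $(X_i,R_i)$ are i.i.d.\ and $X_i\sim\operatorname{Bernoulli}(p_h)$.
\end{assumption}

Both assumptions are in force throughout. We write $\Pp_h$ and $\E_h$ for probability and expectation under $H_h$, and set
\[
 g_h(r):=p_hf_1(r)+(1-p_h)f_0(r),\qquad q_h(r):=p_hf_1(r)/g_h(r).
\]
These are the law of the report and the probability that $X_i=1$ given the report.

\subsection{Feasible Policy and Optimal Cost}

A policy $\pi$ first buys a deterministic number $N$ of items at price $\cdata>0$ each. It then makes queries one at a time and in any order, using its past observations and random seeds. The seeds are independent of the items and have the same law under both hypotheses. An AI query reveals $R_i$ at price $\cAI>0$, and a human query reveals $X_i$ at price $\cH>0$. Each source is queried at most once per item, so the queries on one item cost at most $\bar c:=\cAI+\cH$. Finally the policy outputs $\delta\in\{0,1\}$, where $\delta=1$ rejects $H_0$. Let $C^\pi$ be its total expenditure.

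\begin{definition}[Feasible policy]
Let $\alpha,\beta>0$ and $\alpha+\beta<1$. A policy is \emph{feasible} if $\Pp_0(\delta=1)\le\alpha$ and $\Pp_1(\delta=0)\le\beta$. The optimal cost $C^*(\alpha,\beta)$ is the infimum of $\max_h\E_h[C^\pi]$ over feasible policies.
\end{definition}

\section{Lower Bound on the Optimal Cost}\label{sec:lb}

A feasible policy needs enough items and enough evidence. For the first requirement, let $\Nfix(\alpha,\beta)$ be the least $n$ for which some randomized test based on $X_1,\dots,X_n$ has errors at most $\alpha$ and $\beta$. We call it the \emph{full-label floor}. We now quantify the second requirement.

\subsection{Information Quantities}

Define the log-likelihood ratios
\[
 \ell_X(x):=\log\frac{p_1^x(1-p_1)^{1-x}}{p_0^x(1-p_0)^{1-x}},\qquad
 \ell_R(r):=\log\frac{g_1(r)}{g_0(r)},\qquad
 \ell_H(x,r):=\ell_X(x)-\ell_R(r).
\]
By Bayes' rule, $\ell_H(x,r)$ is the log-likelihood ratio of the label given the report. Let $B$ be the largest value taken by $|\ell_X|$ or $|\ell_R|$, and put $\sigma_1:=1$ and $\sigma_0:=-1$. With $\kl(a\Vert b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, set
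\[
 J_h:=\kl(p_h\Vert p_{1-h})>0,\qquad
 I_h:=\sum_r g_h(r)\log\frac{g_h(r)}{g_{1-h}(r)},\qquad
 d_h(r):=\kl\bigl(q_h(r)\Vert q_{1-h}(r)\bigr).
\]
Under $H_h$, these are the means of $\sigma_h\ell_X$, of $\sigma_h\ell_R$, and of $\sigma_h\ell_H$ given the report $r$. The value of escalating a fraction $s\in[0,1]$ of the reports is measured by
\begin{equation}\label{eq:Psi}
 \Psi_h(s):=\inf_{\lambda\ge0}\Bigl\{\lambda s+\sum_r g_h(r)\,[d_h(r)-\lambda]_+\Bigr\}.
\end{equation}

At any moment, the \emph{evidence} $S$ held by a policy is a sum over items. Item $i$ contributes $\ell_X(X_i)$ if its label has been seen, $\ell_R(R_i)$ if only its report has been seen, and zero otherwise.

\begin{lemma}[Change of measure]\label{lem:com}
Let $S$ be the evidence when a policy stops. Every nonnegative function $\psi$ of its seeds and observations satisfies $\E_{1-h}[\psi]=\E_h[\psi\,e^{-\sigma_hS}]$ for $h\in\{0,1\}$.
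\end{lemma}

\subsection{Information-Theoretic Lower Bound}

A \emph{plan} is a triple of nonnegative reals $(n_\Hum,n_\AI,n_\esc)$ with $n_\esc\le n_\AI$. Its entries count human-first items, AI-first items, and escalations. The cheapest plan that extracts information $T$ from $N$ items costs
\begin{equation}\label{eq:Gamma}
\begin{aligned}
 \Gamma_h(T,N):=\min_{\text{plans}}\quad&\cH n_\Hum+\cAI n_\AI+\cH n_\esc\\
 \text{subject to}\quad&n_\Hum+n_\AI\le N,\\
 &n_\Hum J_h+n_\AI I_h+n_\AI\Psi_h(n_\esc/n_\AI)\ge T.
\end{aligned}
\end{equation}
The term containing $\Psi_h$ is zero when $n_\AI=0$, and $\Gamma_h=+\infty$ when no plan is feasible. That term is an infimum of linear functions of the plan, so the feasible set is closed and a finite minimum is attained. With $A_1:=\kl(1-\beta\Vert\alpha)$ and $A_0:=\kl(1-\alpha\Vert\beta)$, define
\begin{equation}\label{eq:LB}
 \LB(\alpha,\beta):=\min_{N\in\mathbb Z,\ N\ge\Nfix(\alpha,\beta)}\Bigl\{\cdata N+\max_h\Gamma_h(A_h,N)\Bigr\}.
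\end{equation}

\begin{theorem}[Cost lower bound; Theorem~2 of \citealp{ham2026}]\label{thm:lb}
$C^*(\alpha,\beta)\ge\LB(\alpha,\beta)$.
\end{theorem}

Lemma~\ref{lem:com} and Theorem~\ref{thm:lb} are proved in Appendix~\ref{ec:lb}.

\section{A Sequential Cost-Aware Policy}\label{sec:policy}

We recall SCALE, state the main theorem, and then present the lemmas that prove it.

\subsection{Policy Construction}\label{sec:construction}

A \emph{sensing rule} $\eta=(\eta^\Hum,\eta^\esc(\cdot))$ sends an item directly to a human with probability $\eta^\Hum$. Otherwise it queries the AI and, on seeing $r$, escalates with probability $\eta^\esc(r)$. SCALE takes as input three rules $\eta_0,\eta_1,\eta_*$, a threshold $z\ge0$, a fallback fraction $\ffb\in(0,1)$, and a pool size $\Nmain\ge\Nfix(\ffb\alpha,\ffb\beta)$. Its stopping boundaries are
\[
 a_1:=\log\frac1{(1-\ffb)\alpha},\qquad a_0:=\log\frac1{(1-\ffb)\beta}.
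\]

\paragraph{Sequential main stage.}
Items are handled in order. If $S_{i-1}$ is the evidence before item $i$, that item receives the rule $\eta_{j_i}$, where
\begin{equation}\label{eq:sign}
 j_i:=1\ \text{ if }S_{i-1}>z,\qquad j_i:=0\ \text{ if }S_{i-1}<-z,\qquad j_i:=*\ \text{ otherwise}.
\end{equation}
After each query, SCALE stops and outputs $h$ if $\sigma_hS\ge a_h$.

\paragraph{Pre-committed fallback.}
If the pool is used up without a decision, SCALE applies a fixed-sample Neyman--Pearson test with errors at most $(\ffb\alpha,\ffb\beta)$, querying any inputs that are still missing. The test uses the first $\Nfix(\ffb\alpha,\ffb\beta)$ labels, unless the shortest such test on reports fits in the pool and has a smaller full query cost. This choice is made before any data are seen.

\begin{theorem}[Feasibility; Theorem~3 of \citealp{ham2026}]\label{thm:feasible}
SCALE is feasible for every choice of its inputs.
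\end{theorem}

The proof is in Appendix~\ref{ec:feasible}.

\subsection{Tuning Parameters and Asymptotic Analysis}\label{sec:main}

\paragraph{Fixed pool size.}
Given a buffer $\Delta\ge0$, put $T_h:=a_h+\Delta$ and $F(N):=\cdata N+\max_h\Gamma_h(T_h,N)$. Choose
\begin{equation}\label{eq:pool}
 \Nbar\in\operatorname*{arg\,min}_{N\in\mathbb Z,\ N\ge\Nfix(\ffb\alpha,\ffb\beta)}F(N),\qquad \Nmain:=\Nbar+1.
\end{equation}

\paragraph{Direction-specific sensing rules.}
For each $h\in\{0,1\}$, take any optimal plan $(n_\Hum,n_\AI,n_\esc)$ for $\Gamma_h(T_h,\Nbar)$. It is nonzero because $T_h>0$. Set
\begin{equation}\label{eq:rules}
 m_h:=\lceil n_\Hum\rceil+\lceil n_\AI\rceil,\qquad
 \eta_h^\Hum:=\lceil n_\Hum\rceil/m_h,\qquad
 s_h:=n_\esc/n_\AI,
\end{equation}
with $s_h:=0$ if $n_\AI=0$. The function $\eta_h^\esc$ escalates reports in decreasing order of $d_h(r)$, randomizing at the last one, until $\sum_rg_h(r)\eta_h^\esc(r)=s_h$. Finally, $\eta_*$ is the coordinatewise average of $\eta_0$ and $\eta_1$.

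\paragraph{Asymptotic regime.}
Let $\alpha_k,\beta_k\to0$. Write $\pi_k$ for SCALE tuned as above with parameters $(\Delta_k,z_k,f_{\mathrm{fb},k})$, and put $\LB_k:=\LB(\alpha_k,\beta_k)$ and
\[
 L_k:=\max\Bigl\{\log\frac1{\alpha_k},\log\frac1{\beta_k}\Bigr\},\qquad
 \Lmin_k:=\min\Bigl\{\log\frac1{\alpha_k},\log\frac1{\beta_k}\Bigr\}.
\]
We assume that $f_{\mathrm{fb},k}\in[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon>0$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\varepsilon$, on $p_0,p_1,f_0,f_1$, and on the three prices.

\begin{theorem}[First-order optimality]\label{thm:main}
For any sequences $\alpha_k,\beta_k\to0$, the following hold.
\begin{enumerate}
\item[(i)] $\LB_k=\Theta(L_k)$.
\item[(ii)] Suppose that $\Delta_k=o(L_k)$, $\Delta_k^2/L_k\to\infty$, and $(z_k+1)/\Delta_k\to0$. Then there is a constant $c>0$ such that, for all large $k$,
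\begin{equation}\label{eq:gap}
 0\le\max_h\E_h[C^{\pi_k}]-\LB_k=O\Bigl(\Delta_k+\frac{L_k}{\Lmin_k}+L_k\,e^{-c\Delta_k^2/L_k}\Bigr).
\end{equation}
In particular, $\max_h\E_h[C^{\pi_k}]/\LB_k=1+o(1)$.
\end{enumerate}
\end{theorem}

\citet{ham2026} assume in addition that $\Lmin_k=\Theta(L_k)$. In that case the middle term of \eqref{eq:gap} is bounded, and we obtain the following rates. Let $\nu_h$ be the least value of $n_\Hum+n_\AI$ among optimal plans for $\Gamma_h(1,\infty)$, and define the \emph{reserve} $G_k:=\Nfix(\alpha_k,\beta_k)-\max_h\nu_ha_h$.

\begin{corollary}[Rates]\label{cor:rates}
Suppose that $\Lmin_k=\Theta(L_k)$, $f_{\mathrm{fb},k}=1/2$, and $z_k=1$. Let $C_0$ be a sufficiently large constant. The implied constants below may also depend on $C_0$ and on $\sup_kL_k/\Lmin_k$.
\begin{enumerate}
\item[(i)] If $\Delta_k=C_0\sqrt{L_k\log L_k}$, then $\max_h\E_h[C^{\pi_k}]=\LB_k+O(\sqrt{L_k\log L_k})$.
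\item[(ii)] Let the plans in \eqref{eq:rules} minimize $n_\Hum+n_\AI$ among optimal plans. If $G_k\ge C_0\sqrt{L_k\log L_k}$ and $0\le\Delta_k\le\sqrt{L_k}$, then $\max_h\E_h[C^{\pi_k}]=\LB_k+O(1+\Delta_k)$.
\end{enumerate}
\end{corollary}

This contains Corollary~1 of \citet{ham2026}. Taking $\Delta_k=0$ in part~(ii) shows that $C^*(\alpha_k,\beta_k)=\LB_k+O(1)$ when the reserve is generous.

\subsection{Supporting Results for the Upper Bound}\label{sec:support}

From now on we drop the index $k$ and take it large enough that $\alpha,\beta\le1/4$ and $\Delta\le L$. The first lemma resolves the first difficulty of the introduction.

\begin{lemma}[Stability of the full-label floor]\label{lem:floor}
$\Nfix(\alpha,\beta)=\Theta(L)$, and
\[
 \Nfix(\varepsilon\alpha,\varepsilon\beta)\le\Nfix(\alpha,\beta)+O(L/\Lmin).
\]
\end{lemma}

A few more human-labeled items therefore pay for both the fallback and the buffer.

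\begin{lemma}[Cost of the buffered design]\label{lem:perturb}
$\LB=\Theta(L)$, $F(\Nbar)\le\LB+O(\Delta+L/\Lmin)$, and $\Nmain=O(L)$.
\end{lemma}

It remains to show that SCALE spends about $F(\Nbar)$. Give each item its own two uniform seeds for the two random choices in a rule. Let $Z_i(\eta)$ and $C_i(\eta)$ be the evidence and the query cost that result when $\eta$ is carried out in full on item $i$. Since $Z_i(\eta)$ equals $\ell_X(X_i)$ or $\ell_R(R_i)$, we have $|Z_i(\eta)|\le B$. The drift and the mean cost of the rule are
\begin{align}
 \mu_h(\eta)&:=\E_h[\sigma_hZ_i(\eta)]=\eta^\Hum J_h+(1-\eta^\Hum)\Bigl(I_h+\sum_r\eta^\esc(r)\,g_h(r)d_h(r)\Bigr),\label{eq:mu}\\
 c_h(\eta)&:=\E_h[C_i(\eta)]=\eta^\Hum\cH+(1-\eta^\Hum)\Bigl(\cAI+\cH\sum_r\eta^\esc(r)\,g_h(r)\Bigr).\label{eq:c}
\end{align}

\begin{lemma}[Cost and drift of the rules]\label{lem:rules}
For $h\in\{0,1\}$,
\begin{equation}\label{eq:block}
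 m_h\le\Nmain,\qquad m_h\,\mu_h(\eta_h)\ge T_h,\qquad m_h\,c_h(\eta_h)\le\Gamma_h(T_h,\Nbar)+2\bar c.
\end{equation}
Moreover, there is a constant $\mu>0$ such that $\mu_h(\eta_j)\ge\mu$ for all $h\in\{0,1\}$ and $j\in\{0,1,*\}$.
\end{lemma}

Thus every rule pushes the evidence toward the truth, and $m_h$ items under the correct rule deliver the planned evidence at the planned cost. Define the \emph{unstopped run} by $S_n:=\sum_{i\le n}Z_i(\eta_{j_i})$ for $0\le n\le\Nmain$, with $j_i$ given by \eqref{eq:sign}. The main stage of SCALE follows this run until it stops, possibly partway through an item. The last lemma resolves the second difficulty.

\begin{lemma}[One good event]\label{lem:event}
There are constants $K,c'>0$ with the following property. For $h\in\{0,1\}$ and $x\ge z+1$, there is an event $\calE$ with $\Pp_h(\calE^c)\le e^{-c'x^2/L}$ on which the unstopped run satisfies
\begin{enumerate}
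\item[(a)] $j_i=h$ for all $i>Kx$;
\item[(b)] $\sigma_hS_n\ge n\,\mu_h(\eta_h)-Kx$ for all $n\le\Nmain$.
\end{enumerate}
\end{lemma}

With $x=\Delta/K$, part~(b) forces SCALE to stop within $m_h$ items, and part~(a) says that all but at most $\Delta$ of them use the correct rule. Appendix~\ref{ec:main} turns this observation into Theorem~\ref{thm:main} and proves the four lemmas and the corollary.

\section{Conclusion}\label{sec:conclusion}

The optimality of SCALE comes down to two facts. A shortest full-label test can be made more accurate by any fixed factor at little extra cost. A process with uniformly positive drift, as long as it does not lag far behind that drift, chooses the right rule early and reaches its boundary on schedule. Neither fact needs the two error targets to be balanced.

We have treated the case of a known report model and have not revisited the pilot-calibrated extension of \citet{ham2026}. The exact order of $C^*-\LB$ when the reserve is small is also left open.

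\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHsection}{EC.\arabic{section}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\section{Additional Materials for Section~\ref{sec:lb}}\label{ec:lb}

\subsection{Proof of Lemma~\ref{lem:com}}

Once the seeds are fixed, the policy is a finite decision tree. It reaches a given leaf exactly when the entries queried on the way take the values recorded there. The probability of the leaf is therefore a product over items. The ratio of an item's factor under $H_1$ to its factor under $H_0$ is $1$ if the item is unqueried and $e^{\ell_R(r)}$ if only its report $r$ is seen. If its label $x$ is seen, the ratio is $e^{\ell_X(x)}$, because any factor $f_x(r)$ cancels. So the leaf has likelihood ratio $e^S$. Sum over the leaves and average over the seeds. \qed

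\subsection{Proof of Theorem~\ref{thm:lb}}

Let $\pi$ be feasible with $N$ items. Given the labels, the reports can be simulated without knowing the hypothesis. Hence $\pi$ yields a randomized full-label test with the same errors, and $N\ge\Nfix(\alpha,\beta)$. It remains to show that its expected query cost under $H_h$ is at least $\Gamma_h(A_h,N)$. By symmetry we take $h=1$.

\emph{Step 1: evidence needed.}
Let $\psi:=(1-\beta)/\alpha>1$ if $\delta=1$, and $\psi:=\beta/(1-\alpha)<1$ if $\delta=0$. The error constraints give $\E_0[\psi]\le1$ and $\E_1[\log\psi]\ge A_1$. By Jensen's inequality and Lemma~\ref{lem:com},
\[
 A_1-\E_1[S]\le\E_1[\log(\psi e^{-S})]\le\log\E_1[\psi e^{-S}]=\log\E_0[\psi]\le0.
\]

\emph{Step 2: evidence bought.}
Let $\chi_i^\Hum$, $\chi_i^\AI$, and $\chi_i^\esc$ indicate that item $i$ is human-first, AI-first, and escalated, respectively. Let $n_\Hum,n_\AI,n_\esc$ be the expectations of their sums over $i$. They form a plan with $n_\Hum+n_\AI\le N$, whose cost is at most the expected query cost of $\pi$. We have
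\[
 S=\sum_i\bigl[\chi_i^\Hum\ell_X(X_i)+\chi_i^\AI\ell_R(R_i)+\chi_i^\esc\ell_H(X_i,R_i)\bigr].
\]
A query is chosen before its answer is seen. So $\chi_i^\Hum$ and $\chi_i^\AI$ are functions of the seeds and the other items, while $\chi_i^\esc$ is a function of these and $R_i$. Also, $\chi_i^\esc d_1(R_i)\le\lambda\chi_i^\esc+\chi_i^\AI[d_1(R_i)-\lambda]_+$ for every $\lambda\ge0$. By independence,
\begin{align*}
 A_1\le\E_1[S]&=n_\Hum J_1+n_\AI I_1+\sum_i\E_1[\chi_i^\esc d_1(R_i)]\\
 &\le n_\Hum J_1+n_\AI I_1+\lambda n_\esc+n_\AI\sum_rg_1(r)[d_1(r)-\lambda]_+.
\end{align*}
Taking the infimum over $\lambda$ shows that the plan is feasible for $\Gamma_1(A_1,N)$. \qed

\section{Additional Materials for Section~\ref{sec:construction}}\label{ec:feasible}

\subsection{Proof of Theorem~\ref{thm:feasible}}

Apply Lemma~\ref{lem:com} to the main stage alone. Under $H_0$, it rejects with probability
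\[
 \Pp_0(S\ge a_1)=\E_1\bigl[e^{-S}\ind\{S\ge a_1\}\bigr]\le(1-\ffb)\alpha.
\]
The fallback test reads a fixed set of labels or reports. Its verdict is thus defined whether or not SCALE reaches it, and it is a rejection with probability at most $\ffb\alpha$. Adding the two bounds gives type-I error at most $\alpha$. The type-II error is symmetric. \qed

\section{Additional Materials for Sections~\ref{sec:main} and~\ref{sec:support}}\label{ec:main}

We use the maximal Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967}: if $(M_n)$ is a martingale with $M_0=0$ and $|M_n-M_{n-1}|\le b$, then
\begin{equation}\label{eq:azuma}
 \Pp\Bigl(\min_{n\le N}M_n\le-x\Bigr)\le\exp\Bigl(-\frac{x^2}{2Nb^2}\Bigr)\qquad\text{for all }x>0,\ N\ge1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Part~(i) is the first claim of Lemma~\ref{lem:perturb}. In part~(ii), the gap is nonnegative by Theorems~\ref{thm:lb} and~\ref{thm:feasible}.

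For the upper bound, fix $h$ and apply Lemma~\ref{lem:event} with $x=\Delta/K$, which is at least $z+1$ for large $k$. On $\calE$, part~(b) and \eqref{eq:block} give $\sigma_hS_{m_h}\ge T_h-\Delta=a_h$. So SCALE stops at a boundary no later than item $m_h$. By part~(a), at most $\Delta$ items receive a rule other than $\eta_h$. Off $\calE$, all queries, including those of the fallback, cost at most $\bar c\Nmain$. Hence, on every sample path,
\[
 C^\pi\le\cdata\Nmain+\sum_{i\le m_h}C_i(\eta_h)+\bar c\,\Delta+\bar c\,\Nmain\ind_{\calE^c}.
\]
Taking expectations and using \eqref{eq:block},
\[
 \E_h[C^\pi]\le F(\Nbar)+\cdata+2\bar c+\bar c\,\Delta+\bar c\,\Nmain\,e^{-c'\Delta^2/(K^2L)}.
\]
Lemma~\ref{lem:perturb} now gives \eqref{eq:gap} with $c=c'/K^2$. The right side of \eqref{eq:gap} is $o(L)$, because $\Delta=o(L)$, $\Lmin\to\infty$, and $\Delta^2/L\to\infty$. Divide by $\LB=\Theta(L)$. \qed

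\subsection{Proof of Lemma~\ref{lem:floor}}

Let $n:=\Nfix(\alpha,\beta)$. The \emph{midpoint test} on $n'$ labels rejects when their mean exceeds $(p_0+p_1)/2$. By \eqref{eq:azuma}, both of its errors are at most $e^{-\gamma n'}$, where $\gamma:=(p_1-p_0)^2/8$. So $n\le\lceil L/\gamma\rceil$. Conversely, the likelihood ratio of $n$ labels lies in $[e^{-Bn},e^{Bn}]$. Therefore $1-\beta\le e^{Bn}\alpha$ and $1-\alpha\le e^{Bn}\beta$, which gives $e^{Bn}\ge\frac34e^L$. Thus $n=\Theta(L)$.

\emph{Step 1: a tail inequality.}
If $Q\sim\operatorname{Binomial}(n,p)$ with $0<p<1$, then for every real $t$ and integer $D\ge1$,
\begin{equation}\label{eq:tail}
 \Pp(Q\ge t+D)\le\Pp(Q\ge t)^{1+D/n}.
\end{equation}
Rounding $t$ up, we may assume $t\in\{1,\dots,n\}$, as the other cases are trivial. Let $b_j:=\Pp(Q=j)$ and $\bar b_j:=\Pp(Q\ge j)$. The ratio $b_{j+1}/b_j=\frac{(n-j)p}{(j+1)(1-p)}$ decreases on $0\le j\le n$. Hence $\bar b_j/b_j=\sum_{i\ge0}b_{j+i}/b_j$ is nonincreasing, and so is $\rho_j:=\bar b_{j+1}/\bar b_j=1-b_j/\bar b_j$. It follows that $\bar b_t=\rho_0\cdots\rho_{t-1}\ge\rho_t^{\,n}$ and $\bar b_{t+D}\le\bar b_t\,\rho_t^{\,D}$. This proves \eqref{eq:tail}.

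\emph{Step 2: near-ties are rare.}
For $y\in\{0,1\}^n$, let $Q(y)$ be its number of ones, and put $u(y):=\Pp_0(y)/\alpha$ and $v(y):=\Pp_1(y)/\beta$. Some test $\phi:\{0,1\}^n\to[0,1]$ has errors at most $\alpha$ and $\beta$, so
\[
 \sum_y\min\{u,v\}\le\sum_y\bigl[\phi u+(1-\phi)v\bigr]\le2.
\]
Moreover, $v/u=\kappa^{Q-t}$ for some real $t$, where $\kappa:=\frac{p_1(1-p_0)}{p_0(1-p_1)}>1$. Thus the minimum equals $u$ on $\{Q\ge t\}$ and $v$ on $\{Q\le t\}$. On $\{|Q-t|<D\}$, both $u$ and $v$ are at most $\kappa^D$ times the minimum. Summing over these sets gives
\begin{equation}\label{eq:ties}
\begin{aligned}
 \Pp_0(Q\ge t)&\le2\alpha,&\qquad\Pp_0(|Q-t|<D)&\le2\kappa^D\alpha,\\
 \Pp_1(Q\le t)&\le2\beta,&\Pp_1(|Q-t|<D)&\le2\kappa^D\beta.
\end{aligned}
\end{equation}

\emph{Step 3: break the near-ties.}
Take $n+n'$ labels and compute $Q$ from the first $n$. Reject if $Q\ge t+D$ and accept if $Q\le t-D$. Otherwise, follow the midpoint test on the last $n'$ labels. By \eqref{eq:tail}, \eqref{eq:ties}, and $2\alpha\le\sqrt\alpha\le e^{-\Lmin/2}$, the type-I error is at most
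\[
 (2\alpha)^{1+D/n}+2\kappa^D\alpha\,e^{-\gamma n'}\le2\alpha\bigl(e^{-\Lmin D/(2n)}+\kappa^De^{-\gamma n'}\bigr).
\]
Applying \eqref{eq:tail} to $n-Q$ gives the same bound for the type-II error, with $\beta$ in place of $\alpha$. Choose
\[
 D:=\Bigl\lceil\frac{2n}{\Lmin}\log\frac4\varepsilon\Bigr\rceil,\qquad
 n':=\Bigl\lceil\frac{D\log\kappa+\log(4/\varepsilon)}{\gamma}\Bigr\rceil.
\]
Then both terms in the parentheses are at most $\varepsilon/4$, so the errors are at most $\varepsilon\alpha$ and $\varepsilon\beta$. Since $n=O(L)$ and $L\ge\Lmin$, we have $n'=O(L/\Lmin)$. \qed

\subsection{Proof of Lemma~\ref{lem:perturb}}

By Lemma~\ref{lem:floor}, $\LB\ge\cdata\Nfix(\alpha,\beta)=\Omega(L)$. Since $A_h\le L$, both all-human plans $(A_h/J_h,0,0)$ fit in a pool of size $\max\{\Nfix(\alpha,\beta),\lceil L/\min_hJ_h\rceil\}=O(L)$. So $\LB=O(L)$.

Binary entropy is at most $\log2$, so $A_1\ge(1-\beta)\log(1/\alpha)-\log2$. Also $\beta\log(1/\alpha)\le e^{-\Lmin}L\le L/\Lmin$. Together with the symmetric bounds for $A_0$, this gives
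\[
 T_h-A_h\le\Delta+L/\Lmin+\log(2/\varepsilon),\qquad h\in\{0,1\}.
\]
By this, Lemma~\ref{lem:floor}, and $\ffb\ge\varepsilon$, there is a nonnegative integer $n^+=O(\Delta+L/\Lmin)$ such that
\[
 n^+J_h\ge T_h-A_h\ \text{ for both }h,\qquad \Nfix(\alpha,\beta)+n^+\ge\Nfix(\ffb\alpha,\ffb\beta).
\]
Take an optimal pool size and optimal plans in \eqref{eq:LB}. Add $n^+$ to the pool size and to $n_\Hum$ in both plans. The new pool size is allowed in \eqref{eq:pool}, and the new plans meet the targets $T_h$. Hence $\cdata\Nbar\le F(\Nbar)\le\LB+(\cdata+\cH)n^+$, which proves the remaining two claims. \qed

\subsection{Proof of Lemma~\ref{lem:rules}}

\emph{The planned block.}
The integer $m_h$ is less than $n_\Hum+n_\AI+2\le\Nbar+2$, so $m_h\le\Nmain$. By construction, there is $\lambda\ge0$ such that $\eta_h^\esc(r)=1$ when $d_h(r)>\lambda$ and $\eta_h^\esc(r)=0$ when $d_h(r)<\lambda$. Therefore, by \eqref{eq:Psi},
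\[
 \sum_r\eta_h^\esc(r)g_h(r)d_h(r)=\lambda s_h+\sum_rg_h(r)[d_h(r)-\lambda]_+\ge\Psi_h(s_h).
\]
Substituting \eqref{eq:rules} into \eqref{eq:mu} and \eqref{eq:c} completes the proof of \eqref{eq:block}:
\begin{align*}
 m_h\mu_h(\eta_h)&\ge\lceil n_\Hum\rceil J_h+\lceil n_\AI\rceil\bigl(I_h+\Psi_h(s_h)\bigr)\ge T_h,\\
 m_hc_h(\eta_h)&=\lceil n_\Hum\rceil\cH+\lceil n_\AI\rceil(\cAI+\cH s_h)\le\Gamma_h(T_h,\Nbar)+2\bar c.
\end{align*}

\emph{The correct rule.}
We claim that $n_\Hum+n_\AI=O(T_h)$. If $\Nbar<T_h/J_h$, this follows from the capacity constraint. Otherwise the plan $(T_h/J_h,0,0)$ is feasible, and optimality gives $\min\{\cH,\cAI\}(n_\Hum+n_\AI)\le\cH T_h/J_h$. Since $T_h\ge1$, we get $m_h=O(T_h)$. So $\mu_h(\eta_h)\ge T_h/m_h$ is at least a positive constant.

\emph{The other two rules.}
By \eqref{eq:mu}, $\mu_h(\eta)$ is a combination of the finitely many nonnegative numbers $J_h$, $I_h$, and $g_h(r)d_h(r)$. The weights are nonnegative and depend only on $\eta$. A divergence vanishes exactly when its two laws agree, so each of these numbers is positive for both values of $h$ or for neither. Hence there is a constant $\theta>0$ with $\mu_h(\eta)\ge\theta\mu_{1-h}(\eta)$ for all $h$ and $\eta$. In particular, $\mu_h(\eta_{1-h})\ge\theta\mu_{1-h}(\eta_{1-h})$. Finally, each weight of $\eta_*$ is at least a quarter of the corresponding weight of $\eta_h$, so $\mu_h(\eta_*)\ge\mu_h(\eta_h)/4$. \qed

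\subsection{Proof of Lemma~\ref{lem:event}}

The index $j_i$ is determined by the earlier items. So, under $H_h$,
\begin{equation}\label{eq:M}
 M_n:=\sigma_hS_n-\sum_{i\le n}\mu_h(\eta_{j_i})
\end{equation}
is a martingale with increments bounded by $2B$. Let $\calE:=\{M_n>-x\text{ for all }n\le\Nmain\}$. The bound on $\Pp_h(\calE^c)$ follows from \eqref{eq:azuma} and $\Nmain=O(L)$.

Put $w:=\lceil2x/\mu\rceil$. On $\calE$, every $n\ge w$ has $\sigma_hS_n\ge\mu n-x\ge x>z$. Thus $j_i=h$ for all $i>w$. All drifts lie in $[0,B]$, so for every $n\le\Nmain$,
\[
 \sigma_hS_n\ge(n-w)\,\mu_h(\eta_h)-x\ge n\,\mu_h(\eta_h)-Bw-x.
\]
Since $x\ge1$, we have $w\le(1+2/\mu)x$. Both claims hold with $K:=(1+B)(1+2/\mu)$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Part~(i) is \eqref{eq:gap} with $cC_0^2\ge1$. For part~(ii), the gap is again nonnegative. Fix $h$. By Lemma~\ref{lem:perturb}, it suffices to show that the expected query cost is at most $\Gamma_h(T_h,\Nbar)+O(1)$ for large $k$.

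\emph{Step 1: the fallback.}
The chosen plan has $n_\Hum+n_\AI\le\nu_hT_h$. If $\Nbar<\nu_hT_h$, this follows from the capacity constraint. Otherwise, by homogeneity, $T_h$ times the plan defining $\nu_h$ is optimal for $\Gamma_h(T_h,\Nbar)$, and the chosen plan uses no more items. Since $\Nmain\ge\Nfix(\alpha,\beta)\ge\nu_ha_h+G$, we obtain
\[
 \Nmain-m_h\ge G-\nu_h\Delta-2\ge G/2,\qquad\text{so}\qquad \Nmain\,\mu_h(\eta_h)\ge T_h+\mu G/2.
\]
Apply Lemma~\ref{lem:event} with $x=\mu G/(2K)$. On $\calE$ we have $\sigma_hS_{\Nmain}\ge a_h$, so the fallback is not reached. For $C_0$ large, $\Pp_h(\calE^c)\le1/L$, and the fallback costs $O(1)$ in expectation.

\emph{Step 2: the main stage.}
For $n\ge2/\mu$, the event $j_{n+1}\ne h$ forces the martingale \eqref{eq:M} to satisfy $M_n\le1-\mu n\le-\mu n/2$. By \eqref{eq:azuma}, this has probability at most $e^{-\mu^2n/(32B^2)}$. Summing over $n$, the items with $j_i\ne h$ cost $O(1)$ in expectation.

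Let $\tau$ be the number of items that the main stage starts, and let $V$ count those with $j_i=h$. The event $\{i\le\tau\}$ is determined by the earlier items, all drifts are nonnegative, and $\sigma_hS_\tau\le a_h+B$. Therefore
\[
 \mu_h(\eta_h)\,\E_h[V]\le\E_h\Bigl[\sum_{i\le\tau}\mu_h(\eta_{j_i})\Bigr]=\E_h[\sigma_hS_\tau]\le T_h+B.
\]
By \eqref{eq:block}, $\E_h[V]\le m_h+B/\mu$. The expected cost of these items is thus at most $c_h(\eta_h)\E_h[V]\le\Gamma_h(T_h,\Nbar)+O(1)$. \qed

\end{document}
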